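# On the linear relaxation of the $p$-median problem with conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add arbitrary conflict constraints to the standard linear relaxation of the $p$-median problem, and characterize the instances that are integral for every $p$. Equivalently, we characterize the set packing relaxations whose intersection with the hyperplane $\sum x(u)=k$ is integral for every integer $k$. For the clique relaxation of a graph, this holds exactly when the graph is quasi-line and all its odd holes and odd antiholes are dominating. For any explicitly given 0-1 matrix, the property can be tested in polynomial time.

## 1. Introduction

Baïou and Barahona [2, 3] determined the directed graphs for which the usual relaxation of the $p$-median problem is integral for every $p$. Their answer has an unusual feature: once a few small subgraphs are excluded, an odd cycle is harmless unless some arc is disjoint from it. We ask what remains of this when arbitrary conflicts between assignments are imposed. The answer is a theorem on all 0-1 matrices, a fixed-cardinality counterpart of the characterization of perfect graphs.

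Let $G=(V,A)$ be a directed graph without loops or parallel arcs; opposite arcs are allowed. The sets of arcs leaving and entering $v$ are $\delta^+(v)$ and $\delta^-(v)$, and $x(S)$ stands for $\sum_{e\in S}x(e)$. In the $p$-median problem one chooses $p$ centers and assigns every other node to a center along one of its outgoing arcs. Here we are also given a family $\mathcal C$ of subsets of $A$, and at most one arc of each may be used. The relaxation is

$$
\begin{aligned}
&(1) && y(V)=p,\\
&(2) && x(\delta^+(u))+y(u)=1 && \forall u\in V,\\
&(3) && x(u,v)\le y(v) && \forall (u,v)\in A,\\
&(4) && x\ge 0,\quad y\ge 0,\\
&(5) && x(R)\le 1 && \forall R\in\mathcal C.
\end{aligned}
$$

We call this polytope $P_p(G,\mathcal C)$. For instance, $x(u,v)+x(u',v)\le y(v)$ forbids $u$ and $u'$ to share the center $v$, and by (2) it has the form (5). Such incompatibilities were studied for plant location in [14].

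As in [1], we can eliminate $y$. What is left is $x\ge0$, the equation $x(A)=|V|-p$, and the inequalities $x(R)\le 1$, where $R$ ranges over $\mathcal C$, the sets $\delta^+(v)$, and the sets $\{(u,v)\}\cup\delta^+(v)$. So for any family $\mathcal R$ of subsets covering a finite set $U$, define

$$Q(\mathcal R)=\{x\in\mathbb R^U_+ : x(R)\le 1\ \ \forall R\in\mathcal R\},\qquad Q_k(\mathcal R)=\{x\in Q(\mathcal R): x(U)=k\}.$$

For integer $k$ we call $Q_k(\mathcal R)$ a *slice*. Thus $P_p(G,\mathcal C)$ is a slice with $k=|V|-p$. Every slice arises in this way, by taking for $G$ a set of disjoint arcs. Empty polytopes count as integral.

The *conflict graph* $H$ of $\mathcal R$ has node set $U$, and two nodes are adjacent if some member of $\mathcal R$ contains both. When $\mathcal R$ consists of all the cliques of $H$, we write $Q(H)$ and $Q_k(H)$.

The case $\mathcal C=\emptyset$ is settled in [2] for oriented graphs and in [3] for directed graphs. Related descriptions of the $p$-median polytope appear in [4], [5] and [19]. Two other classes with integral slices are well known. If $H$ is perfect then $Q(H)$ is the stable set polytope [11], and the slices of that polytope are all integral exactly when $H$ is claw-free [8]. Matrices with circular ones have integral slices [6], a fact used in [12] to describe the stable set polytope of quasi-line graphs. We know of no earlier characterization for general graphs or matrices.

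An *odd hole* is an induced cycle of odd length at least five, and an *odd antihole* is an induced subgraph whose complement is such a cycle. A node set is *dominating* if every node outside it has a neighbor in it. We write $\alpha(C)$ for the largest size of a stable set in $C$, $N(u)$ for the set of neighbors of $u$ in $H$, and $N[u]=N(u)\cup\{u\}$. A graph is *quasi-line* if every $N(u)$ is the union of two cliques. A *claw* is the graph $K_{1,3}$.

Our main theorem reads as follows.

**Theorem 1.** *Let $\mathcal R$ be a family with conflict graph $H$, and let $k\ge2$ be an integer. Then $Q_j(\mathcal R)$ is integral for every integer $j\le k$ if and only if*

- *(i) $Q_2(\mathcal R)$ is integral, and*
- *(ii) every odd hole or odd antihole $C$ of $H$ with $\alpha(C)<k$ is dominating.*

When all clique inequalities are present, condition (i) is also a condition on the graph.

**Theorem 2.** *The slice $Q_2(H)$ is integral if and only if $H$ is quasi-line. All slices $Q_k(H)$ are integral if and only if $H$ has none of the following induced subgraphs:*

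- *a claw;*
- *an odd antihole together with a node adjacent to all of it;*
- *an odd hole or odd antihole together with a node adjacent to none of it.*

**Corollary 3.** *The polytope $P_p(G,\mathcal C)$ is integral for every integer $p$ if and only if it is integral for $p=|V|-2$ and every odd hole and odd antihole of the conflict graph is dominating.*

These two conditions play the roles of the two conditions in [2]. The three subgraphs forbidden there produce fractional points at $p=|V|-2$, and the odd $Y$-cycles defined there give chordless odd cycles of the conflict graph. Our proof does not use the characterizations in [2, 3].

**Theorem 4.** *Suppose that $\mathcal R$ is given as an explicit list, or as the family of cliques of a given graph. In polynomial time one can either conclude that all slices are integral, or find the smallest $k$ for which $Q_k(\mathcal R)$ is not integral.*

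We make no claim about the slices above the first fractional one.

Section 2 collects facts on webs and on extreme points. Section 3 shows that the conditions of Theorem 1 are necessary, and Sections 4 and 5 show that they are sufficient. The central step is Lemma 13, an inequality between adjacent extreme points of $Q(H)$. Section 6 gives two applications, and Section 7 proves Theorem 4.

## 2. Preliminaries

The incidence vector of a set $S$ is denoted by $\chi^S$.

### 2.1. Webs

For $\omega\ge2$ and $n\ge2\omega$, the *web* $W(n,\omega)$ has node set $\mathbb Z_n$, and two distinct nodes are adjacent if their cyclic distance is less than $\omega$. Its *intervals* are the $n$ cliques $\{i,\dots,i+\omega-1\}$. The web is *prime* if $\gcd(n,\omega)=1$, which forces $n\ge2\omega+1$. The following properties are standard.

**Lemma 5.** *Let $W=W(n,\omega)$ with $n\ge 2\omega+1$.*

- *(a) Every clique has at most $\omega$ nodes, and those with $\omega$ nodes are the intervals.*
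- *(b) If $m\ge1$ distinct intervals lie in the union of two cliques, then their union has at least $\omega+m-1$ nodes. In particular $m\le\omega+1$.*
- *(c) If $W$ is prime, the incidence vectors of the intervals are linearly independent.*
- *(d) If $W$ is prime, it contains an odd hole or odd antihole $C$ with $\alpha(C)<n/\omega$.*

*Proof.* (a) Let $K$ be a clique containing $0$. The neighbors of $0$ are partitioned into the nonadjacent pairs $\{j,j-\omega\}$, $1\le j\le\omega-1$. So $|K|\le\omega$, and in case of equality $K$ contains one node of each pair. The nodes $j$ and $j-1-\omega$ are also nonadjacent, because $n\ge2\omega+1$. Hence, in case of equality, $j\in K$ implies $j-1\in K$ for $2\le j\le\omega-1$. Thus $K=\{t-\omega+1,\dots,t\}$ for some $t$.

(b) The union has at most $2\omega<n$ nodes. It is obtained from the set $Z$ of the $m$ initial nodes by replacing $Z$ with $Z\cup(Z+1)$, a total of $\omega-1$ times. Each step adds a node, since $Z$ is always a nonempty proper subset of $\mathbb Z_n$.

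(c) If a vector $d$ has sum zero on every interval, then $d(i)=d(i+\omega)$ for all $i$. So $d$ is constant, and hence zero.

(d) We have $\alpha(W)\le\lfloor n/\omega\rfloor<n/\omega$, so $W$ cannot be colored with $\omega$ colors. By the strong perfect graph theorem [9], every graph whose chromatic number exceeds its clique number contains an odd hole or odd antihole $C$. Clearly $\alpha(C)\le\alpha(W)$. $\square$

### 2.2. Extreme points for quasi-line graphs

Shepherd [18] described the stable set polytopes of the complements of quasi-line graphs, which are called near-bipartite graphs. We state his theorem in terms of the quasi-line graph; see also [7, Section 1].

**Theorem 6** ([18]). *Let $H$ be quasi-line. The convex hull of the incidence vectors of the cliques of $H$ is defined by $x\ge0$ and the inequalities*

$$x(S)+\sum_{i=1}^r\frac{x(W_i)}{\omega_i}\le1. \tag{6}$$

*Here $r\ge0$, $S$ is a stable set, $W_i$ induces a web $W(n_i,\omega_i)$, and the sets $S,W_1,\dots,W_r$ are disjoint with no edge between any two of them.*

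We pass from facets to extreme points by the usual antiblocking argument, cf. [13].

**Lemma 7.** *If $H$ is quasi-line, every extreme point of $Q(H)$ has the form*

$$z=\chi^S+\sum_{i=1}^r\frac{1}{\omega_i}\chi^{W_i},$$

*where $S,W_1,\dots,W_r$ are as in Theorem 6 and all the webs are prime.*

*Proof.* Let $z\ne0$ be an extreme point with support $X$. There are $|X|$ cliques $K\subseteq X$ with $z(K)=1$ whose incidence vectors are linearly independent. So $\sum_{u\in X}z(u)x(u)\le1$ defines a facet of the full-dimensional polytope of Theorem 6 for $H[X]$. It is therefore one of the inequalities (6).

Suppose that $g=\gcd(n_i,\omega_i)>1$. Let $d$ be $1$ on the nodes of $W_i$ congruent to $0$ modulo $g$, $-1$ on those congruent to $1$, and $0$ elsewhere. A clique $K$ with $z(K)=1$ that meets $W_i$ contains exactly $\omega_i$ of its nodes. If $n_i>2\omega_i$, these nodes form an interval. If $n_i=2\omega_i$, they consist of one node of each pair $\{j,j+\omega_i\}$. In both cases $d(K)=0$. So $z\pm\epsilon d\in Q(H)$ for small $\epsilon>0$, a contradiction. $\square$

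The webs $W_i$ and the single nodes of $S$ are the *pieces* of $z$. The *width* of $z$ is the largest $\omega_i$, or $1$ if $r=0$. We call $z$ *elementary* if it is integral or has only one piece. An elementary point with support $X$ and width $\omega$ equals $\chi^X/\omega$.

A *block* of $z$ is a clique $B$ contained in the support $X$ with $z(B)=1$. The blocks are the intervals of the webs and the single nodes of $S$. By Lemma 5(c), there are exactly $|X|$ blocks and their incidence vectors form a basis of $\mathbb R^X$.

### 2.3. Two facts on slices

The slices with $k\le1$ are always integral, since $Q_1(\mathcal R)$ is the standard simplex.

**Lemma 8.** *We have $Q_k(H)\subseteq Q_k(\mathcal R)$. The integral points of both are the incidence vectors of the stable sets of size $k$. In particular, the two polytopes are equal if $Q_k(\mathcal R)$ is integral.*

*Proof.* Every member of $\mathcal R$ is a clique, and every node and every edge of $H$ lies in a member of $\mathcal R$. $\square$

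The next observation also underlies Lemma 5 of [2].

**Lemma 9.** *An extreme point of $Q_k(H)$ is either an extreme point of $Q(H)$, or lies on an edge $[z,z']$ of $Q(H)$ with $z(U)<k<z'(U)$.*

*Proof.* Consider the smallest face of $Q(H)$ containing the point. It has no nonzero direction $d$ with $d(U)=0$, since otherwise the point would not be extreme in the slice. So this face is a point, or an edge on which $x(U)$ is not constant. $\square$

## 3. Necessity proof of Theorem 1

Condition (i) is obviously necessary. We record what it implies for $H$.

**Lemma 10.** *If $Q_2(\mathcal R)$ is integral, then $H$ is quasi-line.*

*Proof.* Suppose that $N(u)$ is not the union of two cliques. Then the complement of $H[N(u)]$ has a chordless cycle $C$ with $2m+1$ nodes, $m\ge1$. A clique of $H$ contains at most $m$ nodes of $C$. Hence

$$x=\frac{1}{m+1}\chi^{C\cup\{u\}}$$

belongs to $Q_2(H)\subseteq Q_2(\mathcal R)$. No stable pair inside $C\cup\{u\}$ contains $u$, while $x(u)>0$. So $x$ is not a convex combination of integral points of $Q_2(\mathcal R)$. $\square$

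The necessity of (ii) is given by the next lemma.

**Lemma 11.** *If $C$ is an odd hole or odd antihole that is not dominating, then $Q_{\alpha(C)+1}(\mathcal R)$ is not integral.*

*Proof.* Let $\omega$ be the clique number of $C$, so that $|C|=\alpha(C)\,\omega+1$. Let $u\notin C$ have no neighbor in $C$. The vector

$$x=\frac1\omega\chi^C+\Bigl(1-\frac1\omega\Bigr)\chi^{\{u\}}$$

belongs to $Q_{\alpha(C)+1}(H)$, and hence to $Q_{\alpha(C)+1}(\mathcal R)$. It violates $x(C)\le\alpha(C)$, which all integral points satisfy. $\square$

## 4. Sufficiency proof when all clique inequalities are present

This section establishes the following case of Theorem 1.

**Theorem 12.** *Let $k\ge2$ be an integer. If $H$ is quasi-line and satisfies (ii), then $Q_k(H)$ is integral.*

By Lemma 9, the main task is to show that no edge of $Q(H)$ crosses the hyperplane $x(U)=k$. The next lemma limits how much $x(U)$ can grow along an edge. It does not use (ii).

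**Lemma 13.** *Let $H$ be quasi-line, and let $z$ and $z'\neq0$ be adjacent extreme points of $Q(H)$. Let $X'$ be the support of $z'$ and $\omega'$ its width. If $z$ is elementary, then*

$$z(U)\ \ge\ \frac{|X'|-1}{\omega'}.$$

*Proof.* Write $z=\chi^X/\omega$, where $\omega$ is the width of $z$. Let $\mathcal T$ be the set of cliques $K\subseteq X\cup X'$ with $z(K)=z'(K)=1$. For $K\in\mathcal T$, the set $K\cap X$ is a block of $z$, the set $K\cap X'$ is a block of $z'$, and these two blocks determine $K$.

The constraints that are tight at both $z$ and $z'$ define the affine hull of the edge. So the system

$$d(K)=0\quad\forall K\in\mathcal T,\qquad d\in\mathbb R^{X\cup X'}, \tag{7}$$

has a solution space of dimension one. Hence

$$|\mathcal T|\ \ge\ |X'|+|X\setminus X'|-1. \tag{8}$$

Say that a node $u\in X$ and a block $B$ of $z'$ are *linked* if some $K\in\mathcal T$ has $u\in K$ and $K\cap X'=B$. We bound the number $L$ of linked pairs from both sides.

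*Upper bound.* If $u\in X\cap X'$, every block linked to $u$ contains $u$. There are at most $\omega'$ such blocks.

If $u\in X\setminus X'$, every block linked to $u$ lies in $N(u)\cap X'$. This set is the union of two cliques, and each of them lies within one piece of $z'$. There are two possibilities.

- The set meets at most one piece. If this piece is a web, the set contains at most $\omega'+1$ blocks by Lemma 5(b). Otherwise it contains at most one block.
- The set meets two pieces. Then it meets each of them in a clique, and a clique contains at most one block. So it contains at most $2\le\omega'+1$ blocks.

Summing over $u\in X$ gives

$$L\ \le\ \omega'|X|+|X\setminus X'|. \tag{9}$$

*Lower bound.* For a block $B$ of $z'$, let $m_B$ be the number of cliques $K\in\mathcal T$ with $K\cap X'=B$. Thus $\sum_B m_B=|\mathcal T|$.

We claim that at most one block has $m_B=0$. Since the blocks of $z'$ give a basis of $\mathbb R^{X'}$, there is a vector $d_B\in\mathbb R^{X'}$ with sum $1$ on $B$ and sum $0$ on every other block of $z'$. Extend it by zeros to $X\cup X'$. If $m_B=0$, then $d_B(K)=d_B(K\cap X')=0$ for all $K\in\mathcal T$, so $d_B$ solves (7). The vectors $d_B$ are linearly independent, and the claim follows.

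Now let $m_B\ge1$. The nodes linked to $B$ form the union of $m_B$ distinct blocks of $z$. This union has at least $\omega-1+m_B$ nodes. For $\omega=1$ this is clear. For $\omega\ge2$ the set $X$ is a prime web, and the union lies in $N[b]$ for any $b\in B$. As $N[b]$ is the union of two cliques, Lemma 5(b) applies.

At least $|X'|-1$ blocks have $m_B\ge1$. Summing over them and using (8), we get

$$L\ \ge\ (\omega-1)(|X'|-1)+|\mathcal T|\ \ge\ \omega(|X'|-1)+|X\setminus X'|. \tag{10}$$

From (9) and (10) we obtain $\omega(|X'|-1)\le\omega'|X|$. Since $z(U)=|X|/\omega$, the lemma is proved. $\square$

From now on $H$ and $k$ satisfy the hypotheses of Theorem 12.

**Lemma 14.** *Let $z$ be an extreme point of $Q(H)$ that is not elementary, with support $X$ and width $\omega$. Then $z(U)>k$ and $|X|>k\omega$.*

*Proof.* One piece of $z$ is a prime web $W=W(n,\omega)$. There is another piece, so $W$ is not dominating. By Lemma 5(d), $W$ contains an odd hole or odd antihole $C$ with $\alpha(C)<n/\omega$. This $C$ is not dominating either, so (ii) gives $k\le\alpha(C)<n/\omega$. Finally, $z(U)\ge n/\omega$ and $|X|\ge n$. $\square$

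*Proof of Theorem 12.* Suppose that $Q(H)$ has an edge $[z,z']$ with $z(U)<k<z'(U)$. By Lemma 14, $z$ is elementary. Let $X'$ and $\omega'$ be the support and the width of $z'$. We have $|X'|>k\omega'$. This follows from $z'(U)=|X'|/\omega'$ if $z'$ is elementary, and from Lemma 14 if it is not. Both sides are integers, so $|X'|-1\ge k\omega'$. Lemma 13 now gives $z(U)\ge k$, a contradiction.

By Lemma 9, every extreme point $x$ of $Q_k(H)$ is therefore an extreme point of $Q(H)$. By Lemma 14 it is elementary. If it were fractional, its support would be a prime web $W(n,\omega)$, and $x(U)=n/\omega$ would not be an integer. So $x$ is integral. $\square$

## 5. Sufficiency proof for an arbitrary family

It remains to see that condition (i) supplies the missing clique inequalities.

**Lemma 15.** *If $Q_2(\mathcal R)$ is integral, then $Q_j(\mathcal R)=Q_j(H)$ for every $j\ge2$.*

*Proof.* Suppose that $x\in Q_j(\mathcal R)$ and $x(K)>1$ for a clique $K$. Since $x(U)\ge2$, there is a vector $x'$ with

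$$0\le x'\le x,\qquad x'(K)=\min\{x(K),2\},\qquad x'(U)=2.$$

Then $x'\in Q_2(\mathcal R)\setminus Q_2(H)$, which contradicts Lemma 8. $\square$

*Proof of Theorem 1.* Necessity was shown in Section 3. Assume (i) and (ii), and let $2\le j\le k$. By Lemma 10 the graph $H$ is quasi-line, and (ii) holds with $j$ in place of $k$. So $Q_j(H)$ is integral by Theorem 12, and it equals $Q_j(\mathcal R)$ by Lemma 15. $\square$

Corollary 3 follows by taking $k$ large.

*Proof of Theorem 2.* Condition (ii) is vacuous for $k=2$, so the first statement follows from Lemma 10 and Theorem 12. A graph fails to be quasi-line exactly when the complement of some neighborhood has a chordless odd cycle. This gives a claw if the cycle is a triangle, and otherwise an odd antihole with a node adjacent to all of it. The second statement now follows from Theorem 1. $\square$

## 6. Two applications

### 6.1. Directed triangle inequalities

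Let $H$ be the conflict graph of (1)-(4). Two arcs are adjacent in $H$ when they have the same tail, or when the head of one is the tail of the other.

Here condition (i) is stronger than being quasi-line. For example, the arcs $(a,u)$, $(b,u)$, $(u,v)$, $(v,a)$ give a quasi-line graph $H$. Yet the vector $x\equiv\frac12$ is feasible for $p=2$ and has sum $\frac32$ on a directed triangle. Such triangles are the only cliques that are missing.

**Lemma 16.** *Every clique $K$ of $H$ is a directed triangle, or is contained in a set $\delta^+(v)$ or $\{(u,v)\}\cup\delta^+(v)$.*

*Proof.* Let $t$ be the number of distinct tails in $K$. The case $t\le1$ is trivial. For any two tails $u$ and $v$, either $(u,v)$ is the only arc of $K$ leaving $u$, or $(v,u)$ is the only arc of $K$ leaving $v$. Otherwise $K$ would contain two nonadjacent arcs. This settles $t=2$.

A tail can play this role for only one pair, so $\binom t2\le t$ and $t\le3$. If $t=3$, then $K$ consists of three arcs with distinct tails, one for each pair of tails. They form a directed triangle. $\square$

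Oriented graphs with all directed odd cycle inequalities are treated in [4]. The next theorem uses only triangles and allows opposite arcs.

**Theorem 17.** *Let $G$ be a directed graph and let $\mathcal C$ be the family of its directed triangles. Then $P_p(G,\mathcal C)$ is integral for every integer $p$ if and only if*

- *(a) every node with an outgoing arc has at most two incoming arcs;*
- *(b) whenever $(a,u),(b,u),(u,v)\in A$ with $a,b,v$ distinct, we have $\delta^+(v)\subseteq\{(v,a),(v,b)\}$, with equality only if $\delta^+(u)=\{(u,v)\}$; and*
- *(c) every odd hole and odd antihole of $H$ is dominating.*

*Proof.* By Lemma 16 these polytopes are the slices of $Q(H)$. By Theorems 1 and 2, it suffices to show that $H$ is quasi-line exactly when (a) and (b) hold. For an arc $e=(u,v)$ we have $N[e]=\delta^-(u)\cup\delta^+(u)\cup\delta^+(v)$.

If $|\delta^-(u)|\le1$, this is the union of the cliques $\delta^-(u)\cup\delta^+(u)$ and $\delta^+(v)$. If $|\delta^-(u)|\ge3$, it contains three pairwise nonadjacent arcs. So let $\delta^-(u)=\{(a,u),(b,u)\}$. If $v=a$, then $N[e]$ is the union of the cliques $\{(b,u)\}\cup\delta^+(u)$ and $\delta^+(v)$. The case $v=b$ is symmetric.

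Assume $v\notin\{a,b\}$. An arc $(v,w)$ with $w\notin\{a,b\}$ would form a stable set with $(a,u)$ and $(b,u)$. If there is no such arc, the nonadjacent pairs in $N(e)$ are the pairs of existing arcs that are consecutive in a cyclic sequence

$$(a,u),\ (b,u),\ (v,a),\ f,\ (v,b),$$

where $f$ stands for any arc of $\delta^+(u)\setminus\{e\}$. These pairs form a bipartite graph unless $(v,a)$, $(v,b)$ and some $f$ all exist, in which case they contain a cycle of length five. $\square$

### 6.2. Colorings with classes of equal size

Integral slices have a coloring interpretation, obtained by the argument that is customary for perfect graphs. For proper circular arc graphs, a divisibility statement of this kind appears in [16].

**Theorem 18.** *For a graph $H$ the following are equivalent.*

- *(a) $H$ contains none of the induced subgraphs listed in Theorem 2.*
- *(b) For all integers $q\ge1$ and $k\ge0$, every $w\in\mathbb Z_+^U$ with $w(U)=qk$ and $w(K)\le q$ for all cliques $K$ is a sum of $q$ incidence vectors of stable sets of size $k$.*

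*In particular, such a graph has a $q$-coloring with classes of equal size whenever $q$ divides $|U|$ and is at least the clique number.*

*Proof.* Applying (b) to an integral multiple of an extreme point of $Q_k(H)$ shows that this point is integral. So (b) implies (a) by Theorem 2.

Assume (a) and use induction on $q$, the case $q=1$ being clear. By Theorem 2, $w/q$ is a convex combination of incidence vectors of stable sets of size $k$. A set $S$ with a positive coefficient lies in the support of $w$ and meets every clique $K$ with $w(K)=q$. So the induction hypothesis applies to $w-\chi^S$ and $q-1$. $\square$

## 7. Recognition of these systems

The main task is to test condition (i) for an explicit family $\mathcal R$. The graph $H$ may have exponentially many maximal cliques, so we list only those that give facets of $Q_2(H)$. The listing uses the branching method of Provan and Shier [17].

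Let $D$ be a connected graph in which some edges are directed, and let $s$ and $t$ be distinct nodes. Connectivity always ignores directions. A node set is *closed* if no directed edge leaves it. A *shore* is a closed set $X$ with $s\in X$ and $t\notin X$, such that both $X$ and its complement induce connected graphs.

**Lemma 19.** *The shores can be listed with polynomial delay.*

*Proof.* Let $I$ be a connected closed set containing $s$, and let $O$ be a set containing $t$. Call $(I,O)$ *feasible* if some shore contains $I$ and avoids $O$. This holds if and only if $O$ lies in a single component $Z$ of $D-I$. The condition is clearly necessary, and when it holds the complement of $Z$ is such a shore.

Start with $O=\{t\}$, and let $I$ consist of the nodes reachable from $s$ along directed edges. If $I$ has a neighbor $v\notin I\cup O$, branch in two ways: add $v$ to $O$, or add to $I$ the node $v$ and all nodes reachable from it along directed edges. Discard infeasible pairs. When no such $v$ exists, $I$ is the only shore for the current pair. Every shore appears at exactly one leaf, and the depth is at most $|V(D)|$. $\square$

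**Lemma 20.** *For an explicitly given family $\mathcal R$, one can decide in polynomial time whether $Q_2(\mathcal R)$ is integral.*

*Proof.* We first check that $H$ is quasi-line, by testing that the complement of each neighborhood is bipartite. If it is not, the answer is no by Lemma 10.

Otherwise let $F$ be the complement of $H$. By Theorem 2, $Q_2(H)$ is the convex hull of the incidence vectors of the edges of $F$, a polytope whose facets are studied in [15]. By Lemma 8 we must decide whether $Q_2(\mathcal R)\subseteq Q_2(H)$. If $F$ has no edge, this is a linear feasibility problem, so assume that it has one.

We shall give the affine hull of $Q_2(H)$ and list the facets of $Q_2(H)$ that are defined by clique inequalities. The polytope $Q_2(\mathcal R)$ has at most $|U|+|\mathcal R|$ facets, so we stop and answer no if more distinct facets than this are found. If the list ends earlier, we check by linear programming that each equation and each listed inequality is valid for $Q_2(\mathcal R)$.

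For a clique $K$ of $H$, let $F_K$ be the spanning subgraph of $F$ formed by the edges with exactly one end in $K$. It is bipartite, and its edges are the extreme points of the face $x(K)=1$. Recall that the edges of a graph on $U$ span a linear space of dimension $|U|$ minus the number of bipartite components, isolated nodes included. There are two cases.

*Case 1. $F$ is bipartite, with sides $S$ and $T$.* The affine hull is given by $x(U)=2$ and $x(S\cap Z)=x(T\cap Z)$ for every component $Z$ of $F$. A clique $K$ defines a facet if and only if $F_K$ has exactly one more component than $F$.

Direct all edges from $S$ to $T$, and put $X=(K\cap S)\cup(T\setminus K)$. This is a bijection between the cliques of $H$ and the closed sets. The edges of $F_K$ are those with both ends or no end in $X$. So $K$ defines a facet exactly when $X$ divides one component $Z$ into two connected parts and divides no other component. The facet determines, and is determined by, the set $X\cap Z$.

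We apply Lemma 19 to each component and each ordered pair of its nodes. Every facet is found at most $|U|^2$ times.

*Case 2. $F$ is not bipartite.* Then $F$ is connected. Otherwise an odd cycle of $F$ would lie in $N(u)$ for any node $u$ of another component. The affine hull is $x(U)=2$, and $K$ defines a facet if and only if $F_K$ is connected. For each node $u$, we list the cliques of this kind that contain $u$.

Partition $N(u)$ into two cliques $S$ and $T$ of $H$, and let $M=U\setminus N[u]$. Call a node of $N(u)$ *marked* if it has a neighbor in $M$ in the graph $F$. Form $D$ from $F[N(u)]$ by directing its edges from $S$ to $T$ and adding two nodes $s$ and $t$. Add undirected edges joining $s$ to $t$, $s$ to the marked nodes of $S$, and $t$ to the marked nodes of $T$. Since $F$ is connected, so is $D$.

Put $X=\{s\}\cup(K\cap S)\cup(T\setminus K)$. This is a bijection between the cliques containing $u$ and the closed sets containing $s$ but not $t$. The edges of $F_K$ are

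- all edges from $u$ to $M$;
- the edges of $F$ from $M$ to the marked nodes of $S\cap X$ and of $T\setminus X$;
- the edges of $F[N(u)]$ with both ends or no end in $X$.

So $F_K$ is connected if and only if every component of $F[X\setminus\{s\}]$ contains a marked node of $S$, and every component of $F[N(u)\setminus X]$ contains a marked node of $T$. This says that $X$ is a shore of $D$, so Lemma 19 applies. A connected $F_K$ determines $K$, because $K$ and $U\setminus K$ cannot both be stable in $F$. Hence every facet is found at most $|U|$ times. $\square$

*Proof of Theorem 4.* We test condition (i) by Lemma 20, or by Theorem 2 if the input is a graph. If it fails, the answer is $k=2$.

Otherwise Theorem 1 shows that the answer is $1+\min\alpha(C)$, where $C$ ranges over the odd holes and odd antiholes that are not dominating. If there is no such $C$, all slices are integral. These subgraphs $C$ are the odd holes and odd antiholes of the graphs $H-N[u]$, $u\in U$. The algorithm of [10] finds a shortest odd hole of a graph in polynomial time, or determines that none exists. Every odd antihole has $\alpha=2$, so it suffices to run this algorithm on each $H-N[u]$ and on its complement. $\square$
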